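# A Short Convergence Proof for the Dual Splitting Approach to Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit DuSPA, the algorithm of Xu, Zhu, Soh and Xie for composite resource allocation over a fixed connected network with a symmetric positive-definite weight matrix. Their main theorem concerns convex costs with a smooth part and a possibly non-smooth regularizer. When an optimal pair exists and the stepsize is below an explicit bound, it asserts convergence of the iterates and a non-ergodic $O(1/k)$ rate for the squared fixed-point residual. We derive the whole theorem from one inequality for a Bregman distance. Applied to two consecutive iterates, this inequality shows that the residuals are non-increasing. Applied to an iterate and a solution, it shows that their squares are summable. The proof is elementary, includes the endpoint of the stepsize range, and gives a smaller constant than the one originally stated. We also shorten the proof of the linear rate for smooth, strongly convex costs without regularization, under the original parameter conditions.**

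***Index Terms*—Resource allocation, splitting methods, Bregman distance, non-ergodic convergence rate.**

## I. INTRODUCTION

Distributed resource allocation asks a network of agents to share a fixed budget at minimum total cost, using only communication between neighbors. Economic dispatch is a standard example. Algorithms range from the center-free gradient method [2] to primal-dual schemes that respect local constraints [3]. Xu, Zhu, Soh and Xie [1] proposed DuSPA, which treats the smooth cost by a gradient step and the regularizer by a proximal step.

Their main result [1, Th. 5] states that, for stepsizes with $0<\kappa<1$, the iterates $p_k$ converge to an optimal point and

$$\|p_{k+1}-p_k\|_H^2<\frac{\|p_0-p^*\|_H^2}{\kappa k},\qquad \kappa:=\frac{L\gamma\lambda}{\lambda-\gamma\tau}.\tag{1}$$

Here $\gamma,\tau$ are the algorithm parameters, $L$ is the smoothness constant, $\lambda$ is the least eigenvalue of the weight matrix, and $H$ is defined in (7). The proof in [1] uses four lemmas, with separate arguments for the decrease of the residuals and for their summability. Its final estimate [1, (33)] has the factor $1/(1-\kappa)$ in place of $1/\kappa$, so it yields the stated constant directly only for $\kappa\le 1/2$.

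The shortest general route that we know follows He and Yuan [4], Condat [5] and Vũ [6]. One writes the algorithm as forward-backward splitting in the metric $H$. Cocoercivity of the gradient then shows that the iteration map is $2/(4-\kappa)$-averaged (cf. [7]), and the residual estimate of Davis and Yin [8, Th. 1] gives

$$\|p_{k+1}-p_k\|_H^2\le\frac{\|p_0-p^*\|_H^2}{(1-\kappa/2)(k+1)}.\tag{2}$$

This route allows all $\kappa<2$. However, (2) implies (1) for every $k$ only when $\kappa\le2/3$. To recover the remaining range along these lines, one can turn to tight worst-case bounds for averaged iterations, such as those of Lieder [9], which require a considerably heavier analysis.

In a related line of work, Jiang and Vandenberghe [10, Sec. 5.1] interpret the Condat–Vũ algorithm as a Bregman proximal point method whose kernel is a primal-dual kernel minus the smooth cost. They deduce convergence of the iterates and an ergodic rate. Bùi and Combettes [11] prove summability of successive Bregman distances for a general forward-backward scheme. We use the kernel of [10], which is also implicit in the Lyapunov function $V_k$ of [1].

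In this paper, we observe that twice the Bregman distance between consecutive iterates lies *between two consecutive squared residuals*. To our knowledge this interlacing has not been used for such methods. The contributions are as follows:

1) Under the assumptions of [1, Th. 5], we prove that theorem from a single inequality (Lemma 2). The proof uses no cocoercivity of $\nabla f$, no theory of averaged operators and no auxiliary parameters. It replaces $1/\kappa$ in (1) by $1$, with a non-strict inequality, for all $0<\kappa\le1$.

2) For strongly convex costs without regularizer, we give a short derivation of the linear rate [1, Th. 6], with the same parameter conditions, norm and contraction factor.

*Notations:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|v\|_G^2=\langle Gv,v\rangle$, and $\Delta p_{k+1}=p_{k+1}-p_k$. The all-ones vector in $\mathbb R^m$ is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T/m$. For a proper closed convex function $g$, we use three textbook facts [14]: $\partial g$ is monotone, $\operatorname{prox}_{\gamma g}$ is continuous, and $z=\operatorname{prox}_{\gamma g}(v)$ if and only if $(v-z)/\gamma\in\partial g(z)$.

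## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

### A. Problem and Network Model

As in [1], each of $m$ agents holds a scalar variable, and the problem is

$$\min_{y\in\mathbb R^m}\ f(y)+g(y)\quad\text{s.t.}\quad\mathbf 1^Ty=0,$$

where $f(y)=\sum_i f_i(y_i)$ and $g(y)=\sum_i g_i(y_i)$.

*Assumption 1:* Each $g_i$ is proper, closed and convex. Each $f_i$ is convex and differentiable with an $L$-Lipschitz derivative, where $L>0$.

*Assumption 2:* The weight matrix $W$ is symmetric and positive definite, $W\mathbf 1=\mathbf 1$, and the spectral radius $\eta$ of $W-J$ is less than one.

Let $\lambda=\lambda_{\min}(W)$ and $Q=I-W+J$. Then $\lambda I\preceq W\preceq I$ and $Q\succeq(1-\eta)I$. Since $QJ=J$, we also have $Q^{-1}(I-W)=I-J$.

Following [1, (8)], an *optimal pair* is a solution $(x^*,y^*)$ of the KKT system

$$\mathbf 1^Ty^*=0,\qquad (I-W)x^*=0,\qquad x^*-\nabla f(y^*)\in\partial g(y^*).\tag{3}$$

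Thus $y^*$ is an optimal allocation, and the entries of $x^*$ all equal a Lagrange multiplier.

*Assumption 3:* An optimal pair exists.

### B. The Algorithm

Fix $\tau,\gamma>0$ and let $\mathcal X=\{p=(x,y,z)\in\mathbb R^{3m}:\mathbf 1^Ty=0\}$. DuSPA [1, (14)] starts from $p_0\in\mathcal X$ and sets $p_{k+1}=Tp_k$, where $Tp=(x^+,y^+,z^+)$ is given by

$$x^+=Wx+\tau(y-z),\tag{4a}$$

$$\tau y^+=\tau y-(I-W)x^+,\tag{4b}$$

$$z^+=\operatorname{prox}_{\gamma g}\big(z-\gamma\nabla f(z)+\gamma(2x^+-x)\big).\tag{4c}$$

The map $T$ is continuous, and it sends $\mathcal X$ into $\mathcal X$ because $\mathbf 1^T(I-W)=0$. By (4b), (4a) and (4c) in turn, $Tp=p$ holds if and only if $(I-W)x=0$, $y=z$ and $x-\nabla f(z)\in\partial g(z)$. Hence the set of fixed points of $T$ in $\mathcal X$ is

$$\mathcal S=\{(x^*,y^*,y^*):(x^*,y^*)\text{ satisfies (3)}\}.$$

Adding (4a) and (4b) gives a relation that we will use twice:

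$$W(x^+-x)=\tau(y^+-z).\tag{5}$$

*Remark 1:* Recursion (4) is the one analyzed in [1]. Algorithm 1 of that paper is written with an extra initial vector $y_{-1}$, and it coincides with (4) when $\tau y_{-1}=\tau y_0+(I-W)x_0$. For any other $y_{-1}$ it coincides with (4) after the first step, so the results below apply with $p_1$ as the starting point.

## III. SUB-LINEAR CONVERGENCE RATE ANALYSIS

Throughout this section, Assumptions 1 and 2 hold and

$$\gamma\le\frac{\lambda}{L\lambda+\tau},\qquad\text{that is,}\qquad\frac1\gamma-\frac\tau\lambda\ge L.\tag{6}$$

This is the range $0<\kappa\le1$.

### A. Basic Lemmas

Define the matrix of [1] and the associated kernel by

$$H=\begin{bmatrix}W&0&-\tau I\\0&\tau^2Q^{-1}&0\\-\tau I&0&\frac\tau\gamma I\end{bmatrix},\qquad h(p)=\tfrac12\|p\|_H^2-\tau f(z).\tag{7}$$

Using $W\succeq\lambda I$ and (6), and completing the square, we get

$$\|p\|_H^2\ge\lambda\big\|x-\tfrac\tau\lambda z\big\|^2+\tau^2\|y\|_{Q^{-1}}^2+\tau L\|z\|^2.$$

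In particular, $H\succ0$ and $\|p\|_H^2\ge\tau L\|z\|^2$.

Let $D(q,p)=h(q)-h(p)-\langle\nabla h(p),q-p\rangle$ be the Bregman distance of $h$. If $z'$ and $z$ are the last blocks of $q$ and $p$, then

$$D(q,p)=\tfrac12\|q-p\|_H^2-\tau\big[f(z')-f(z)-\langle\nabla f(z),z'-z\rangle\big].$$

The bracket lies between $0$ and $\frac L2\|z'-z\|^2$, because $f$ is convex and $\nabla f$ is $L$-Lipschitz. Therefore

$$0\le D(q,p)\le\tfrac12\|q-p\|_H^2\qquad\text{for all }p,q.\tag{8}$$

Lemma 1 is the usual primal-dual monotonicity computation [4], [5], carried out for (4). Lemma 2 is the inequality from which the theorem follows.

*Lemma 1 (Monotonicity):* For all $p,q\in\mathcal X$,

$$\langle\nabla h(p)-\nabla h(q),\,Tp-Tq\rangle\ge\|Tp-Tq\|_H^2.\tag{9}$$

*Proof:* By (4c), the vector $s^+=(z-z^+)/\gamma-\nabla f(z)+2x^+-x$ belongs to $\partial g(z^+)$. Using (5) in the first row and (4b) in the second, we have

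$$\nabla h(p)-H\,Tp=\begin{bmatrix}W(x-x^+)-\tau(z-z^+)\\ \tau^2Q^{-1}(y-y^+)\\ \frac\tau\gamma(z-z^+)-\tau(x-x^+)-\tau\nabla f(z)\end{bmatrix}=\tau\begin{bmatrix}z^+-y^+\\(I-J)x^+\\s^+-x^+\end{bmatrix}.$$

Subtract the same identity for $q$. Write $Tp-Tq=(a,b,c)$, and let $s$ be the difference of the two subgradients. Taking the inner product with $(a,b,c)$ shows that the left side of (9) exceeds the right side by

$$\tau\big[\langle c-b,a\rangle+\langle(I-J)a,b\rangle+\langle s-a,c\rangle\big]=\tau\langle s,c\rangle\ge0.$$

Here we used $Jb=0$ and the monotonicity of $\partial g$. ∎

*Lemma 2 (Three-Point Estimate):* For all $p,q\in\mathcal X$,

$$\tfrac12\|Tp-Tq\|_H^2+D(q+Tp-Tq,\;p)\le D(q,p).\tag{10}$$

*Proof:* Let $w=q+Tp-Tq$. Expanding the definition of $D$ gives the three-point identity [12], and Lemma 1 bounds its right side:

$$D(q,p)+D(w,q)-D(w,p)=\langle\nabla h(p)-\nabla h(q),\,w-q\rangle\ge\|w-q\|_H^2.$$

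Since $D(w,q)\le\frac12\|w-q\|_H^2$ by (8), inequality (10) follows. ∎

### B. Main Result

*Theorem 3:* Suppose Assumptions 1–3 and condition (6) hold, and let $p_0\in\mathcal X$. Then $p_k$ converges to a point of $\mathcal S$, so $(x_k,y_k)$ converges to an optimal pair. Moreover, for every $p^*\in\mathcal S$ and every $k\ge1$,

$$\|\Delta p_{k+1}\|_H^2\le\frac{\|p_0-p^*\|_H^2}{k}.\tag{11}$$

*Proof:* Let $j\ge1$. Apply (10) with $(p,q)=(p_{j-1},p_j)$. By (8),

$$\|\Delta p_{j+1}\|_H^2\le2D(p_j,p_{j-1})\le\|\Delta p_j\|_H^2.\tag{12}$$

Next apply (10) with $(p,q)=(p_{j-1},p^*)$, for which $q+Tp-Tq=p_j$. By (8) again,

$$\|p_j-p^*\|_H^2+2D(p_j,p_{j-1})\le\|p_{j-1}-p^*\|_H^2.\tag{13}$$

The residuals are non-increasing by (12), and (13) telescopes. Hence

$$k\|\Delta p_{k+1}\|_H^2\le\sum_{j=1}^k\|\Delta p_{j+1}\|_H^2\le\sum_{j=1}^k2D(p_j,p_{j-1})\le\|p_0-p^*\|_H^2,$$

which is (11).

By (13), the sequence $\|p_k-p^*\|_H$ is non-increasing for each $p^*\in\mathcal S$. Thus $\{p_k\}$ is bounded and has a cluster point $\bar p\in\mathcal X$. Since $Tp_k-p_k\to0$ and $T$ is continuous, $\bar p\in\mathcal S$. The sequence $\|p_k-\bar p\|_H$ is then non-increasing and has a subsequence tending to zero, so $p_k\to\bar p$. ∎

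*Remark 2:* Theorem 3 contains [1, Th. 5]. The stepsize condition there is (6) with strict inequality, which means $\kappa<1$. If $p_0\ne p^*$, the right side of (11) is then strictly smaller than

$$\frac{\|p_0-p^*\|_H^2}{\kappa k}=\frac{(\lambda-\gamma\tau)\|p_0-p^*\|_H^2}{kL\gamma\lambda},$$

which is the bound stated in [1]. If $p_0=p^*$, both sides of (1) vanish, so its strict sign must be read as "$\le$" in that case.

*Remark 3:* Several ingredients of the proof are classical. Evaluating $D$ at an auxiliary point, as in Lemma 2, is the device behind the standard lower bound on the Bregman distance of a smooth convex function [13, Th. 2.1.5]. The passage from monotone, summable residuals to a rate is as in [1] and [8]. The last paragraph is the Fejér argument [14, Th. 5.5].

The simplification comes from (12). The quantity $2D(p_j,p_{j-1})$ telescopes in (13), but its natural lower bound in terms of the *current* residual is only $(1-\kappa)\|\Delta p_j\|_H^2$. This is the source of the factor $1/(1-\kappa)$ in [1]. Comparing it with the *next* residual loses no factor, and the same comparison proves monotonicity.

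## IV. LINEAR CONVERGENCE RATE ANALYSIS

In this section $g=0$, as in [1, Sec. IV]. We keep the Lyapunov function and the basic estimates used there, and replace the free parameters and Schur complements by completing squares.

*Assumption 4:* Each $f_i$ is $\ell$-strongly convex, where $0<\ell\le L$.

*Theorem 4:* Suppose Assumptions 1–4 hold, $g=0$ and $p_0\in\mathcal X$. Let $\varepsilon=\gamma\tau$, $\mu=L\ell/(L+\ell)$ and $H'=H+\varepsilon\operatorname{diag}(I,\tau^2I,0)$. If $\tau<\mu$ and $\gamma<\lambda/\big(4(L+\ell)\lambda+5\tau\big)$, then for $p^*\in\mathcal S$ and all $k\ge0$,

$$\|p_{k+1}-p^*\|_{H'}^2\le(1-\delta)\|p_k-p^*\|_{H'}^2,$$

where

$$\delta=\min\Big\{\frac{\varepsilon}{4\varepsilon+2},\ \frac{\varepsilon(1-\eta)}{2-\eta},\ \gamma(\mu-\tau)\Big\}.$$

*Proof:* The stepsize condition implies (6), as well as $5\varepsilon<\lambda\le1$ and $4\gamma(L+\ell)<1$. Write $\tilde p_k=p_k-p^*=(\tilde x_k,\tilde y_k,\tilde z_k)$ and set

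$$u=\nabla f(z_k)-\nabla f(z^*),\qquad a=\Delta x_{k+1},\qquad v=\Delta z_{k+1}/\gamma.$$

Lemma 1 for the pair $(p_k,p^*)$ reads $\langle H(\tilde p_k-\tilde p_{k+1}),\tilde p_{k+1}\rangle\ge\tau\langle u,\tilde z_k+\gamma v\rangle$. Hence

$$\|\tilde p_k\|_H^2-\|\tilde p_{k+1}\|_H^2\ge\|\Delta p_{k+1}\|_H^2+2\tau\langle u,\tilde z_k\rangle+2\varepsilon\langle u,v\rangle.\tag{14}$$

We first bound the terms on the right. Since $\lambda>5\varepsilon$,

$$\|\Delta p_{k+1}\|_H^2\ge\varepsilon\big(5\|a\|^2-2\langle a,v\rangle+\|v\|^2\big)\ge\varepsilon\big(\|a\|^2+\tfrac34\|v\|^2\big),$$

where the last step discards $\varepsilon\|2a-v/2\|^2$. Each entry of $u$ equals the corresponding entry of $\tilde z_k$ times a number in $[\ell,L]$. Thus $\langle u-\ell\tilde z_k,\,L\tilde z_k-u\rangle\ge0$, which gives

$$\langle u,\tilde z_k\rangle\ge\mu\|\tilde z_k\|^2+\frac{\|u\|^2}{L+\ell}\ge\mu\|\tilde z_k\|^2+4\gamma\|u\|^2.$$

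Substitute both bounds into (14), and use

$$\tfrac34\|v\|^2+2\langle u,v\rangle+8\|u\|^2=\tfrac12\|u+v\|^2+\|u+\tfrac12v\|^2+\tfrac{13}2\|u\|^2.$$

We obtain

$$\|\tilde p_k\|_H^2-\|\tilde p_{k+1}\|_H^2\ge\varepsilon\|a\|^2+\tfrac\varepsilon2\|u+v\|^2+2\tau\mu\|\tilde z_k\|^2.\tag{15}$$

Next we bring in the $x$ and $y$ errors. As $g=0$, (4c) and (3) give $u+v=2\tilde x_{k+1}-\tilde x_k$. Also, (5) gives $\tau\tilde y_{k+1}=Wa+\tau\tilde z_k$. Therefore

$$\tfrac12\|u+v\|^2=\|\tilde x_{k+1}\|^2+\|a\|^2-\tfrac12\|\tilde x_k\|^2,\qquad 2\|a\|^2\ge\tau^2\|\tilde y_{k+1}\|^2-2\tau^2\|\tilde z_k\|^2.$$

Inserting these into (15) and using $\varepsilon<1$ yields

$$\|\tilde p_k\|_{H'}^2-\|\tilde p_{k+1}\|_{H'}^2\ge\tfrac\varepsilon2\|\tilde x_k\|^2+\varepsilon\tau^2\|\tilde y_k\|^2+2\tau(\mu-\tau)\|\tilde z_k\|^2.\tag{16}$$

Finally, we have $W\preceq I$, $\ \varepsilon I+Q^{-1}\preceq\frac{2-\eta}{1-\eta}I$ and $2\tau|\langle\tilde x_k,\tilde z_k\rangle|\le\varepsilon\|\tilde x_k\|^2+\frac\tau\gamma\|\tilde z_k\|^2$. These give

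$$\|\tilde p_k\|_{H'}^2\le(1+2\varepsilon)\|\tilde x_k\|^2+\frac{2-\eta}{1-\eta}\,\tau^2\|\tilde y_k\|^2+\frac{2\tau}\gamma\|\tilde z_k\|^2.\tag{17}$$

The ratios of the coefficients in (16) to those in (17) are the three numbers in the definition of $\delta$. Hence the right side of (16) is at least $\delta\|\tilde p_k\|_{H'}^2$. ∎

## V. CONCLUSION

We proved the main convergence theorem for DuSPA by applying one Bregman inequality twice, and obtained the residual bound $\|p_0-p^*\|_H^2/k$ on the whole stepsize range (6). The same monotonicity lemma gave a short proof of the linear rate in the unregularized, strongly convex case. The sub-linear argument relies on convexity of the kernel $h$, so it does not cover the larger stepsizes $1<\kappa<2$ reached by averaged-operator theory. We do not claim that the constant in (11) is optimal.
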